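# Coupling Potentials for Which Feedback Systems of Evolution Hemivariational Inequalities Always Have Feasible or Optimal Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which locally Lipschitz potentials may couple a system of evolution hemivariational inequalities if the system is to be solvable under every feedback law with linear growth and the Cesari property. The generators are self-adjoint and nonpositive with compact resolvent. The potential is time-independent, and its partial Clarke subdifferentials grow at most linearly. We prove that a gap condition is necessary: partial subdifferentials at nearby states must not be separated. This condition is weaker than upper semicontinuity. It is also sufficient for systems of scalar heat equations with a pointwise superpotential, and for abstract systems whose partial subdifferentials are single-valued on a dense subset of the domain of the generator. An example shows that it is not sufficient in general. Without either extra assumption, we show that optimal pairs always exist if and only if the partial Clarke derivatives are jointly upper semicontinuous along weakly convergent sequences in that domain.

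*2020 Mathematics Subject Classification.* 49J52, 49J27, 34G25, 35R70, 93B52.

*Keywords.* Feedback control, evolution hemivariational inequalities, partial Clarke subdifferential, feasible pairs, nonexistence.

## 1. Introduction

Systems of hemivariational inequalities describe interacting fields with nonsmooth, nonmonotone constitutive laws. Each field is driven by a partial Clarke subdifferential of a common potential. This subdifferential is upper semicontinuous in its own variable, but it need not be so in the others. Existence theorems therefore restrict the coupling.

For stationary systems, Repovš and Varga [10] assume either Clarke regularity of the potential or joint upper semicontinuity of its partial derivatives; see also [4]. Regularity is used through the inclusion $\partial J\subset\partial_1J\times\partial_2J$ [3, Proposition 2.3.15]. Recent work on optimal control of coupled evolution inclusions [5] uses coupling terms that are Lipschitz in the Hausdorff metric.

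Feedback control of one evolution hemivariational inequality was treated by Huang, Liu and Zeng [7], building on Li and Yong [9]. Ceng, Liu, Yao and Yao [2] passed to systems. They obtain a feasible pair for every feedback with linear growth and the Cesari property, under their hypothesis (HJ4):
$$J(x_1,x_2)+J(y_1,y_2)=J(x_1,y_2)+J(y_1,x_2).$$
This identity forces $J$ to be the sum of a function of $x_1$ and a function of $x_2$, so the potential does not couple the equations at all. We ask for which potentials their conclusion is true.

Let $N\ge2$ and $I=[0,T]$. Let $V_1,\dots,V_N$ be nonzero real separable Hilbert spaces, with Hilbert product $V$. We consider the feedback control system
$$
\begin{cases}
\langle -x_i'(t)+A_ix_i(t)+B_iu_i(t),v\rangle+J_i^\circ(x(t);v)\ge0, & \text{a.e. }t\in I,\ \forall v\in V_i,\\
u_i(t)\in\mathcal U_i(t,x(t)), & \text{a.e. }t\in I,\\
x(0)=x^0,
\end{cases}\tag{1}
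$$
for $i=1,\dots,N$. Here $J_i^\circ$ is the Clarke derivative of $J:V\to\mathbb R$ in the $i$th variable. Throughout, $J$ is independent of $t$ and has subgradients of linear growth, and each $A_i$ is self-adjoint and nonpositive with compact resolvent. Let $D$ be the domain of $A=\operatorname{diag}(A_i)$, with the graph norm.

We compare two conditions. Each is required for all $i$, all $v\in V_i$ and all sequences $x^n\rightharpoonup x$ in $D$:
$$\liminf_{n\to\infty}J_i^\circ(x^n;v)\ge-J_i^\circ(x;-v),\tag{G}$$
$$\limsup_{n\to\infty}J_i^\circ(x^n;v)\le J_i^\circ(x;v).\tag{S}$$
The gap condition (G) says that no hyperplane separates the sets $\partial_iJ(x^n)$ from $\partial_iJ(x)$ with a fixed margin. The semicontinuity condition (S), applied to $-v$, implies (G).

Our results are the following.

- If (G) fails, there is a bounded feedback for which (1) has no solution on any initial time interval. This remains so when an arbitrary small additional control is allowed (Theorem 3.2).
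- Condition (G) is necessary and sufficient for feasibility under all feedbacks in two cases. The first is when each $\partial_iJ$ is single-valued on a dense subset of $D$ (Theorem 3.5). The second is that of scalar heat equations coupled by a pointwise superpotential, which may be nowhere smooth (Theorem 3.7). In general (G) is not sufficient (Example 3.9).
- Optimal pairs exist for all feedbacks and all costs with the Cesari property if and only if (S) holds (Theorem 4.1).

We know of no earlier necessary condition on the coupling potential for either problem.

The main work is Theorem 3.2, where one feedback must exclude every trajectory although nothing is known about $J$ away from one sequence of points. The logic is that of Benardete's paradox [1]. On time intervals accumulating at $0$, the feedback displaces the state exactly when it has not been displaced before. We realize this rule with relay controls and sliding modes.

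Section 2 collects the tools and the physical model. Section 3 treats feasible pairs, and Section 4 treats optimal pairs.

## 2. Preliminaries and Physical Models

We regard each $V_i$ as a subspace of $V$. The symbol $P(X)$ denotes the nonempty subsets of $X$, and $O_\delta$ denotes a $\delta$-neighborhood. A multimap $\Phi$ has the *Cesari property* at $a$ if $\bigcap_{\delta>0}\overline{\operatorname{co}}\,\Phi(O_\delta(a))=\Phi(a)$. This holds if $\Phi(a)$ is closed and convex and $\Phi$ is upper semicontinuous at $a$ in the Hausdorff sense.

In a Hilbert space, $\operatorname{Sgn}w=\{w/\|w\|\}$ for $w\neq0$, and $\operatorname{Sgn}0$ is the closed unit ball. This multimap is Hausdorff upper semicontinuous.

The following hypotheses are in force throughout.

**(HA)** Each $A_i$ is self-adjoint and nonpositive, with compact resolvent.

**(HJ)** $J$ is locally Lipschitz, and $\|g\|\le L_0(1+\|x\|)$ for all $i$, $x\in V$ and $g\in\partial_iJ(x)$.

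By (HA), $x^n\rightharpoonup x$ in $D$ if and only if $(x^n)$ is bounded in $D$ and $x^n\to x$ in $V$. The first lemma is standard. Its estimates follow from the spectral theorem, and the compactness is [2, Lemma 3.10], taken from [9].

**Lemma 2.1.** *For $g\in L^2(I,V)$ put $(\mathcal Gg)(t)=\int_0^te^{(t-s)A}g(s)\,ds$. Then $\mathcal G$ is bounded into $H^1(I,V)\cap L^2(I,D)$ and compact into $C(I,V)$, and $(\mathcal Gg)'=A\mathcal Gg+g$. Moreover, $\|e^{tA}x^0\|_D\le C\|x^0\|/t$ for $0<t\le T$.*

**Lemma 2.2.** *(i) $J_i^\circ(x;\cdot)$ is the support function of the nonempty, convex, weakly compact set $\partial_iJ(x)$. The function $J_i^\circ(\cdot\,;v)$ is upper semicontinuous on every affine subspace $x+V_i$.*

*(ii) $J_i^\circ(\cdot\,;v)$ is Borel on $V$. For $x\in C(I,V)$, the multimap $\partial_iJ(x(\cdot))$ has a measurable selection.*

*Proof.* Part (i) is [3, Propositions 2.1.1 and 2.1.2]. The function $J_i^\circ(\cdot\,;v)$ is a decreasing limit of suprema of continuous difference quotients, so it is Borel. Hence
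$$\operatorname{dist}(w,\partial_iJ(x))=\sup_{\|v\|\le1}\big(\langle w,v\rangle-J_i^\circ(x;v)\big)$$
is Borel in $x$, since the supremum can be taken over a countable set. The Kuratowski–Ryll-Nardzewski theorem gives the selection. ∎

**Lemma 2.3.** *Let $\sigma$ be absolutely continuous, $\sigma(t_0)\le a$, and $\sigma'\le0$ a.e. on $\{a<\sigma<a+\eta\}$ for some $\eta>0$. Then $\sigma(t)\le a$ for $t\ge t_0$.*

*Proof.* The function $\min\{(\sigma-a)^+,\eta\}$ is nonincreasing and vanishes at $t_0$. ∎

The next lemma is a case of Kubiak's insertion theorem [8]. We include a short proof.

**Lemma 2.4.** *Let $a\le b$ be real functions on $\mathbb R^N$ such that $\limsup_{\eta\to\zeta}a(\eta)\le b(\zeta)$ and $\liminf_{\eta\to\zeta}b(\eta)\ge a(\zeta)$ for all $\zeta$. Then there is a Borel function $h$ with $a\le h\le b$ and*
$$a(\zeta)\le\liminf_{\eta\to\zeta}h(\eta)\le\limsup_{\eta\to\zeta}h(\eta)\le b(\zeta)\quad\text{for all }\zeta .$$

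*Proof.* Put $P_q=\{a>q\}$ and $Q_q=\{b<q\}$. Neither set meets the closure of the other. The open sets $O_q=\{\operatorname{dist}(\cdot,P_q)<\operatorname{dist}(\cdot,Q_q)\}$, with $\operatorname{dist}(\cdot,\emptyset)=\infty$, decrease in $q$. So $h(\zeta)=\sup\{q:\zeta\in O_q\}$ is lower semicontinuous.

If $q<a(\zeta)$, then $\zeta\in O_q$, and $h\ge q$ on a neighborhood of $\zeta$. If $q>b(\zeta)$, then $\operatorname{dist}(\cdot,Q_q)<\operatorname{dist}(\cdot,P_q)$ on a neighborhood of $\zeta$, and $h\le q$ there. ∎

Our physical model is a system of temperatures with coupled nonmonotone sources. On a nonempty bounded open subset $\Omega$ of a Euclidean space, consider
$$\partial_tx_i-\nu_i\Delta x_i-B_iu_i\in\partial_ij(x_1,\dots,x_N),\qquad x_i|_{\partial\Omega}=0,\tag{2}$$
with $\nu_i>0$. We assume that $j:\mathbb R^N\to\mathbb R$ is locally Lipschitz and $|\partial_ij(\zeta)|\le C(1+|\zeta|)$. Take $V_i=L^2(\Omega)$, $A_i=\nu_i\Delta$ with Dirichlet conditions, and
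$$J(x)=\int_\Omega j(x(\xi))\,d\xi.$$
Then (HA) and (HJ) hold. We also include under (2) the ordinary differential system in which $\Omega$ is one point of unit mass and $A=0$.

The following formula shows that (2) is exactly the first line of (1). Formulas of this kind without regularity assumptions are due to Giner [6].

**Lemma 2.5.** *In model (2), $J_i^\circ(x;v)=\int_\Omega j_i^\circ(x(\xi);v(\xi))\,d\xi$.*

*Proof.* The inequality $\le$ follows from Fatou's lemma along dominated, a.e. convergent subsequences.

For the converse, fix $\varepsilon\in(0,1)$ and let $e_i$ be the $i$th coordinate vector. For $0<\lambda<1$ put
$$q_\lambda(\xi,r)=\lambda^{-1}\big[j(x(\xi)+(r+\lambda v(\xi))e_i)-j(x(\xi)+re_i)\big],\qquad Q_\lambda(\xi)=\sup_{|r|<\varepsilon}q_\lambda(\xi,r).$$
In one variable, the Clarke derivative is the upper limit of the ordinary directional derivatives at nearby points of differentiability [3, Theorem 2.5.1]. Hence $\liminf_{\lambda\downarrow0}Q_\lambda(\xi)\ge j_i^\circ(x(\xi);v(\xi))$.

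Choose a measurable, rational-valued $r_\lambda$ with $|r_\lambda|<\varepsilon$ and $q_\lambda(\xi,r_\lambda(\xi))\ge Q_\lambda(\xi)-\varepsilon$. All these quotients are dominated by a multiple of $(1+|x|+|v|)|v|\in L^1$. Fatou's lemma gives
$$\liminf_{\lambda\downarrow0}\frac{J(x+(r_\lambda+\lambda v)e_i)-J(x+r_\lambda e_i)}{\lambda}\ge\int_\Omega j_i^\circ(x;v)\,d\xi-\varepsilon|\Omega|.$$
Since $\|r_\lambda\|\le\varepsilon|\Omega|^{1/2}$, the claim follows as $\varepsilon\to0$. ∎

## 3. The Existence of Feasible Pairs

A *feedback system* consists of an initial state $x^0\in V$, separable reflexive Banach spaces $U_i$, bounded linear operators $B_i:U_i\to V_i$, and multimaps $\mathcal U_i:I\times V\to P(U_i)$ with the following properties.

**(U1)** There are $\phi\in L^2(I)$ and $L_1>0$ such that $\|u\|\le\phi(t)+L_1\|x\|$ for all $(t,x)$ and $u\in\mathcal U_i(t,x)$.

**(U2)** For a.e. $t\in I$ and every $x\in V$, $\mathcal U_i$ has the Cesari property at $(t,x)$.

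We write $U=\prod U_i$, $\mathcal U=\prod\mathcal U_i$, $B=\operatorname{diag}(B_i)$ and $F(x)=\prod\partial_iJ(x)$.

**Definition 3.1.** A pair $(x,u)\in C(I,V)\times L^2(I,U)$ is *feasible* if $u(t)\in\mathcal U(t,x(t))$ a.e. and
$$x(t)=e^{tA}x^0+\mathcal G(f+Bu)(t)$$
for some $f\in L^2(I,V)$ with $f(t)\in F(x(t))$ a.e. The potential $J$ is *universally feasible* if every feedback system has a feasible pair.

By Lemmas 2.1 and 2.2, the feasible pairs are the solutions of (1). We begin with necessity.

**Theorem 3.2.** *Assume (HA) and (HJ), and suppose that (G) fails. Then there is a feedback system with $x^0\in D$, $U_i=V_i$, $B_i=\mathrm{Id}$ and bounded $\mathcal U_i$ that has no feasible pair on any interval $[0,T']$, $0<T'\le T$. All the sets $\mathcal U_i(t,x)$ can be taken to contain balls of one fixed radius.*

*Proof.* We divide the proof into five steps.

**Step 1. Coordinates.** There are an index $i$, a vector $d\in V_i$ and a sequence $z^m\rightharpoonup z$ in $D$ with
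$$\limsup_m J_i^\circ(z^m;d)<-J_i^\circ(z;-d).$$
By (HJ), density and homogeneity, we may take $d\in D(A_i)$ and $\|d\|=1$. After discarding finitely many terms, we find $c\in\mathbb R$ and $\varepsilon>0$ such that
$$\langle z,Ad\rangle-J_i^\circ(z;-d)>c+\varepsilon,\qquad \langle z^m,Ad\rangle+J_i^\circ(z^m;d)<c-\varepsilon.\tag{3}$$

Only finitely many $z^m$ lie in $z+V_i$. Otherwise, along these terms, Lemma 2.2(i) would give
$$\liminf J_i^\circ(z^m;d)\ge-\limsup J_i^\circ(z^m;-d)\ge-J_i^\circ(z;-d).$$
So, along a subsequence, $z^m_k\ne z_k$ for a fixed $k\ne i$. Each $z^m_k-z_k$ annihilates a proper closed subspace of $D(A_k)$. By Baire's theorem there is $e\in D(A_k)$ with $\|e\|=1$ and $\rho_m:=\langle z^m-z,e\rangle\ne0$ for all $m$. Passing to a subsequence and changing the sign of $e$ if necessary, we have $\rho_1>\rho_2>\dots\to0$.

Write every $x\in V$ as
$$x=z+sd+\rho e+w,\qquad w\in W=\{d,e\}^\perp=\prod_lW_l,\qquad W_l=W\cap V_l .$$
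Let $(s_m,\rho_m,w^m)$ be the coordinates of $z^m$. The sequence $(w^m)$ is bounded in $D$ and tends to $0$ in $V$. By Lemma 2.2(i), there are $\eta_m\in(0,\rho_m/2)$ such that the second inequality in (3) remains true at $z^m+\sigma d$ for $0\le\sigma\le\eta_m$.

Choose $L>0$ such that
$$|c|+(\|Ad\|+\|Ae\|)\|x\|+\|A(z+sd+\rho e+p)\|+\|f+b\|\le L$$
whenever $\|x-z\|\le1$, $p\in\{0,w^1,w^2,\dots\}$, $f\in F(x)$ and $\|b_l\|\le\varepsilon$ for all $l$. Put $M=100L$.

**Step 2. The feedback.** We use three continuous functions.

- $\psi:\mathbb R\to W$ vanishes on $(-\infty,0]$ and satisfies $\psi(\rho_m)=w^m$. It is affine between consecutive $\rho_m$ and constant beyond $\rho_1$.
- $\theta:\mathbb R\to\mathbb R$ vanishes exactly at $0,\rho_1,\rho_2,\dots$ and is positive on $(-\infty,0)$. On $(\rho_{m+1},\rho_m)$ it is positive for even $m$ and negative for odd $m$.
- $\kappa(s,\rho)=\inf_m\big(|s-s_m|+|\rho-\rho_m|-\rho_m/2\big)$.

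Since $s_m\to0$ and $\eta_m<\rho_m/2$, we have
$$\kappa(s,0)>0\ \text{ for }s\ne0,\qquad \kappa(s,\rho_m)<0\ \text{ for }s_m\le s\le s_m+\eta_m.\tag{4}$$

Put $t_1=T$. Given $t_n$, choose an even $m_n$ such that $\|z^m-z\|\le Mt_n/1000$ for all $m\ge m_n$. Set
$$t_{n+1}=\frac{\rho_{m_n}}{2M},\qquad \tau_n=\frac{t_n-t_{n+1}}9,\qquad h_n=M\tau_n .$$
Then $t_{n+1}\le t_n/2000$, so $\tau_n\ge t_n/10$, and
$$\|z^m-z\|\le h_n/100\qquad(m\ge m_n).\tag{5}$$
We call $[t_{n+1},t_n]$ *round $n$*. Within it, *local time* $a\in[0,9]$ means $t=t_{n+1}+a\tau_n$.

Let $\mathcal U(t,x)$ consist of all vectors
$$u=(\alpha-c)d+\beta e+\omega+b,\qquad \omega_l\in-M\operatorname{Sgn}(w_l-\psi_l(\rho)),\qquad\|b_l\|\le\varepsilon .$$
Here $\operatorname{Sgn}$ is taken in $W_l$, and the scalars $\alpha,\beta$ range over the following sets in round $n$.

| Phase | Local time | $\alpha\in$ | $\beta\in$ |
|---|---|---|---|
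| reset | $(0,2)$ | $-M\operatorname{Sgn}(s+h_n)$ | $M\operatorname{Sgn}\theta(\rho)$ |
| first test | $(2,4)$ | $\frac M2(1+\operatorname{Sgn}\kappa(s,\rho))$ | $M\operatorname{Sgn}\theta(\rho)$ |
| retreat | $(4,6)$ | $\{-M\}$ | $M\operatorname{Sgn}\theta(\rho)$ |
| second test | $(6,8)$ | $\frac M2(1+\operatorname{Sgn}\kappa(s,\rho))$ | $M\operatorname{Sgn}\theta(\rho)$ |
| record | $(8,9)$ | $\{0\}$ | $M\operatorname{Sgn}\max\{\theta(\rho),s-h_n/2\}$ |

At $t=0$ and at the endpoints of the phases take $\alpha=\beta=0$.

Since $d\in V_i$ and $e\in V_k$, the set $\mathcal U(t,x)$ is a product $\prod_l\mathcal U_l(t,x)$. The factors are uniformly bounded, convex and weakly compact, and they contain balls of radius $\varepsilon$. Within each open phase they are independent of $t$ and Hausdorff upper semicontinuous in $x$. Thus (U1) and (U2) hold. We take $x^0=z$.

**Step 3. Differential inequalities.** Suppose that $(x,u)$ is feasible on $[0,T']$. Since $z\in D$, we have $x\in H^1(0,T';V)\cap L^2(0,T';D)$. Choose $n_0$ with $t_{n_0}\le T'$ and $\|x-z\|\le1$ on $[0,t_{n_0}]$. Almost everywhere on this interval,
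$$s'=\alpha+\mu,\qquad|\mu|\le0.01M,\qquad|\rho'-\beta|\le0.01M,\tag{6}$$
where $\mu=\langle x,Ad\rangle+\langle f+b,d\rangle-c$. By (3) and the choice of $\eta_m$,
$$\mu>0\ \text{ if }x=z,\qquad\mu<0\ \text{ if }x=z^m+\sigma d,\ 0\le\sigma\le\eta_m.\tag{7}$$

Let $p\in\{0,w^1,w^2,\dots\}$. The vector $w_l-p_l$ is orthogonal to $d$ and $e$, and $A_l\le0$. Therefore, a.e. where $w_l\ne p_l$,
$$\|w_l-p_l\|'\le0.01M+\Big\langle\omega_l,\frac{w_l-p_l}{\|w_l-p_l\|}\Big\rangle.\tag{8}$$
In particular $|s|$, $|\rho|$ and $\|w_l\|$ are at most $2Mt$. In every phase $\beta=M$ when $\rho<0$, so $\rho\ge0$ by Lemma 2.3.

We say that the *memory law* holds on an interval if $\beta\in M\operatorname{Sgn}\theta(\rho)$ a.e. there. On such an interval, (6) and Lemma 2.3 give two facts.

**(a)** For even $m$, each of the inequalities $\rho\le\rho_m$ and $\rho\ge\rho_m$ persists once it holds. Hence each of the conditions $\rho=0$ and $\rho>0$ persists.

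**(b)** From a point of $(\rho_{m+1},\rho_m)$, $\rho$ reaches the endpoint with even index within time $\rho_m/(0.99M)$, and then stays there.

**Step 4. One round.** Fix $n\ge n_0$ and put $h=h_n$, $r=h/100$. We use local time, and write $s[a]$ for the value of $s$ at local time $a$. We claim:

> At the end of the round $\rho>0$. If $\rho>0$ at its beginning, then the memory law holds during the whole round.

At local time $0$, the quantities $|s|$, $\rho$ and $\|w_l\|$ are at most $2Mt_{n+1}=\rho_{m_n}\le r$. The memory law holds on $[0,8]$. So $\rho\le\rho_{m_n}$ there, and $\|\psi(\rho)\|\le r$ by (5). If $\|w_l\|>2r$, then
$$\Big\langle\omega_l,\frac{w_l}{\|w_l\|}\Big\rangle\le-M\frac{\|w_l\|-r}{\|w_l\|+r}\le-\frac M3 .$$
Thus (8) with $p=0$ gives $\|w_l\|\le2r$ on $[0,8]$.

While $\rho$ is constant and equal to $0$ or to some $\rho_m$, (8) with $p=\psi(\rho)$ shows that $\|w_l-p_l\|$ decreases at rate at least $0.99M$ until it vanishes. It starts from at most $3r$. Consequently,
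$$\rho\equiv0\text{ or }\rho\equiv\rho_m\text{ on }[a,a']\subset[0,8]\quad\Longrightarrow\quad w=\psi(\rho)\text{ on }[a+1,a'].\tag{9}$$

By (6), the reset gives $s[2]=-h$. Each test raises $s$ by at most $2.02h$. The retreat lowers it by an amount between $1.98h$ and $2.02h$. The record phase changes it by at most $0.01h$. In particular $s[6]\le-0.96h$.

*Case A: $\rho[0]=0$.* By (a) and (9), $x=z+sd$ on $[1,8]$. During a test $\alpha\ge0$, so (7) gives $s'>0$ a.e. on the set $\{s=0\}$. Since $s'=0$ a.e. on any level set, this set is null. Outside it, $\alpha=M$ by (4). So each test raises $s$ by at least $1.98h$, and
$$s[8]\ge(-1+1.98-2.02+1.98)h=0.94h .$$
Hence $s>h/2$ throughout the record phase. There $\beta=M$, and so $\rho[9]>0$.

*Case B: $\rho[0]>0$.* By (a), $0<\rho\le\rho_{m_n}$ on $[0,8]$. If $\rho$ takes only values in $\{\rho_m\}$ on $[0,4]$, it is constant there by continuity. Otherwise, by (b) and (5), it is constant and equal to some $\rho_m$ on $[5,8]$. In either case (9) shows that, throughout at least one of the two tests,
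$$x=z^m+(s-s_m)d\qquad\text{for a fixed }m\ge m_n .$$

This test begins with $s\le-0.96h<s_m$. When $s_m<s<s_m+\eta_m$, we have $\alpha=0$ by (4) and $\mu<0$ by (7). By Lemma 2.3, the test ends with $s\le s_m\le0.01h$. If it is the second test, then $s[8]\le0.01h$. If it is the first, then
$$s[8]\le(0.01-1.98+2.02)h=0.05h .$$
So $s<h/2$ throughout the record phase. For such $s$ we have $\operatorname{Sgn}\max\{\theta(\rho),s-h/2\}=\operatorname{Sgn}\theta(\rho)$. Thus the memory law holds during the whole round, and $\rho[9]>0$ by (a). The claim is proved.

**Step 5. The contradiction.** By Step 4, $\rho(t_n)>0$ for all $n\ge n_0$. Every round $n\ge n_0$ therefore begins with $\rho>0$, and the memory law holds on all of $[0,t_{n_0}]$. Since $\rho(0)=0$, fact (a) gives $\rho(t_{n_0})=0$. This is a contradiction. ∎

We turn to sufficiency. Call a subset $\Gamma\subset D\times V_i$ of the graph of $\partial_iJ$ *stable* if
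$$(y^n,g^n)\in\Gamma,\quad y^n\rightharpoonup y\text{ in }D\quad\Longrightarrow\quad\limsup_n\langle g^n,v\rangle\le J_i^\circ(y;v)\quad\forall v\in V_i .$$
Condition (S) says that the whole graph of each $\partial_iJ$ over $D$ is stable.

**Lemma 3.3.** *Let $\Gamma$ be stable and $x\in C(I,V)$. Let $y^n:I\to D$ be measurable and bounded in $L^\infty(I,V)$, with $y^n(t)\to x(t)$ in $V$ a.e. and*
$$\lim_{R\to\infty}\sup_n\operatorname{meas}\{t:\|y^n(t)\|_D>R\}=0.\tag{10}$$
*If $(y^n(t),g^n(t))\in\Gamma$ a.e. and $g^n\rightharpoonup g$ in $L^2(I,V_i)$, then $g(t)\in\partial_iJ(x(t))$ a.e.*

*Proof.* Fix $v\in V_i$. The functions $r_n(t)=\big(\langle g^n(t),v\rangle-J_i^\circ(x(t);v)\big)^+$ are measurable and uniformly bounded. By stability, $r_n\mathbf 1_{\{\|y^n\|_D\le R\}}\to0$ a.e. for each $R$. With (10), this gives $r_n\to0$ in $L^1(I)$.

Integrating over arbitrary measurable sets, we obtain $\langle g(t),v\rangle\le J_i^\circ(x(t);v)$ a.e. Now let $v$ run through a countable dense set. ∎

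**Proposition 3.4.** *Suppose that, for each $i$, the multimap $\partial_iJ$ has a selection $g_i$ with stable graph, defined on a dense subset $\Sigma_i$ of $D$. Then $J$ is universally feasible.*

*Proof.* Fix a sequence in $\Sigma_i$ that is dense in $D$. For $y\in D$, let $\pi_i^n(y)$ be its first term at $D$-distance less than $1/n$ from $y$. The map $\pi_i^n$ is Borel and takes countably many values.

Put $a_k=kT/n$. Choose $a_k^*\in[a_k,a_{k+1}]$ such that $\phi(a_k^*)^2$ is at most the mean of $\phi^2$ over that interval. Set $x^n(t)=0$ for $t<0$. Define successively, for $t\in[a_k,a_{k+1})$,
$$y^{n,i}(t)=\pi_i^n\big(x^n(t-T/n)\big),\qquad f_i^n(t)=g_i(y^{n,i}(t)),\qquad u^n(t)=u^{n,k}\in\mathcal U(a_k^*,x^n(a_k)),$$
$$x^n(t)=e^{tA}x^0+\mathcal G(f^n+Bu^n)(t).$$
This is meaningful because, by Lemma 2.1, $x^n(t)\in D$ a.e. on the intervals already constructed.

By (HJ), (U1) and Gronwall's inequality for $\sup_{[0,t]}\|x^n\|$, the sequence $x^n$ is bounded in $C(I,V)$, and $f^n,u^n$ are bounded in $L^2$. Along a subsequence, $f^n\rightharpoonup f$ and $u^n\rightharpoonup u$. By Lemma 2.1, $x^n$ converges uniformly to $x=e^{tA}x^0+\mathcal G(f+Bu)$.

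Lemma 2.1 also gives (10) for $x^n$, and hence for $y^{n,i}$. So $f(t)\in F(x(t))$ a.e. by Lemma 3.3.

Finally, for each $\delta>0$ and all large $n$ we have $u_i^n(t)\in\mathcal U_i(O_\delta(t,x(t)))$ a.e. Mazur's lemma and (U2) give $u(t)\in\mathcal U(t,x(t))$ a.e. ∎

Our first characterization uses the following hypothesis.

**(HD)** For each $i$, the set of $x\in D$ at which $\partial_iJ(x)$ is a singleton is dense in $D$.

It holds, for instance, when $J$ is a difference of continuous convex functions. Indeed, by Mazur's theorem their restrictions to $D$ are both Gâteaux differentiable on a dense $G_\delta$ subset of $D$. At these points their subdifferentials in $V$ are singletons, since $D$ is dense in $V$.

**Theorem 3.5.** *Under (HA), (HJ) and (HD), $J$ is universally feasible if and only if (G) holds.*

*Proof.* Necessity is Theorem 3.2. Conversely, let $\Sigma_i$ be the set in (HD), and write $\partial_iJ(y)=\{g_i(y)\}$ on it. If $y^n\in\Sigma_i$ and $y^n\rightharpoonup y$ in $D$, then (G) gives
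$$\limsup\langle g_i(y^n),v\rangle=-\liminf J_i^\circ(y^n;-v)\le J_i^\circ(y;v).$$
So Proposition 3.4 applies. ∎

In finite dimensions, the inclusion used in [10] turns out to be necessary for a wide class of potentials.

**Corollary 3.6.** *Assume (HA) and (HJ). Let $\dim V<\infty$, and let $\partial J$ be single-valued almost everywhere, as it is for semialgebraic $J$. Then universal feasibility, (G) and (S) are each equivalent to*
$$\partial J(x)\subset\partial_1J(x)\times\dots\times\partial_NJ(x)\qquad\forall x\in V.\tag{11}$$

*Proof.* We always have $J_i^\circ(x;v)\le J^\circ(x;v)$ for $v\in V_i$. So (HD) holds, and (11) is equivalent to equality here for all $i$, $x$ and $v\in V_i$.

Let $\Sigma$ be the set where $\partial J$ is single-valued. By [3, Theorem 2.5.1],
$$J^\circ(x;v)=\limsup_{\Sigma\ni y\to x}\langle\nabla J(y),v\rangle .$$
Under (G), the right side is at most $J_i^\circ(x;v)$ for $v\in V_i$, as in the preceding proof. Thus (G) implies (11). Since $J^\circ$ is upper semicontinuous, (11) implies (S), which implies (G). Theorem 3.5 finishes the proof. ∎

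For the physical model, no smoothness at all is needed.

**Theorem 3.7.** *In model (2), $J$ is universally feasible if and only if, for all $i$ and $\zeta\in\mathbb R^N$,*
$$\min\{|p-q|:p\in\partial_ij(\eta),\ q\in\partial_ij(\zeta)\}\to0\quad\text{as }\eta\to\zeta.\tag{12}$$
*This condition is equivalent to (G).*

*Proof.* Write $\partial_ij=[a_i,b_i]$. Then (12) is the hypothesis of Lemma 2.4 for $a_i$ and $b_i$.

Universal feasibility implies (G) by Theorem 3.2. Assume (G), and let $\zeta^n\to\zeta$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on a ball $\Omega_0$; in the one-point case take $\chi=1$ and $\Omega_0=\Omega$. Then $\chi\zeta^n\to\chi\zeta$ in $D$. By Lemma 2.5,
$$J_i^\circ(\chi\eta;\pm\mathbf 1_{\Omega_0})=|\Omega_0|\,j_i^\circ(\eta;\pm1)\qquad(\eta\in\mathbb R^N).\tag{13}$$
Hence (G) gives $\liminf b_i(\zeta^n)\ge a_i(\zeta)$ and $\limsup a_i(\zeta^n)\le b_i(\zeta)$. This is (12).

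Now assume (12). Let $h_i$ be given by Lemma 2.4, and put $g_i(x)=h_i\circ x$. By Lemma 2.5, $g_i(x)\in\partial_iJ(x)$. If $x^n\to x$ in $V$, then Fatou's lemma, applied along dominated a.e. convergent subsequences, gives
$$\limsup_n\int_\Omega h_i(x^n)v\,d\xi\le\int_\Omega j_i^\circ(x;v)\,d\xi=J_i^\circ(x;v).$$
Proposition 3.4 applies with $\Sigma_i=D$. ∎

In the examples, $E\subset\mathbb R$ is a Borel set such that $E$ and its complement both have positive measure in every interval, and $\gamma(r)=\int_0^r\mathbf 1_E$. This is Rockafellar's function [11], for which $\partial\gamma\equiv[0,1]$. We put $\tilde\gamma(r)=2\gamma(r)-r$, so that $\partial\tilde\gamma\equiv[-1,1]$.

**Example 3.8.** Consider model (2) with $N=2$.

(i) For $j=\min\{|\zeta_1|,|\zeta_2|\}$ we have $\partial_1j(0,0)=\{0\}$ and $\partial_1j(r,2r)=\{1\}$ for $r>0$. So this piecewise linear potential is not universally feasible. The same is true of $\min\{\zeta_1^+,\zeta_2^+\}$.

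(ii) The potential $j=\big||\zeta_1|-|\zeta_2|\big|$ is not separable, and neither $j$ nor $-j$ is regular. It is locally convex or locally concave away from the origin, and $\partial_ij(0,0)=[-1,1]$ contains every $\partial_ij(\zeta)$. Hence each $\partial_ij$ is upper semicontinuous, and (12) holds.

(iii) For $j=\min\{|\zeta_1|,|\zeta_2|\}+\tilde\gamma(\zeta_1)+\tilde\gamma(\zeta_2)$, every $\partial_ij(\zeta)$ contains $0$, so (12) holds. However, $\partial_1j(0,0)=[-1,1]$ and $\partial_1j(r,2r)=[0,2]$. Thus universal feasibility does not imply upper semicontinuity.

The next example shows that (HD) cannot be removed from Theorem 3.5, and that Theorem 3.7 does not extend to vector components.

**Example 3.9.** Let $V_1=V_2=\mathbb R^2$ and $A=0$, and denote the state by $(x,y)$. The functions
$$g_1(\xi)=\gamma(\xi^1),\qquad g_2(\xi)=\gamma(\xi^2),\qquad g_3(\xi)=\xi^2+\gamma(\xi^1-\xi^2)$$
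vanish at $0$. Their Clarke subdifferentials are constant, equal to the three sides $E_1=[0,e_1]$, $E_2=[0,e_2]$ and $E_3=[e_1,e_2]$ of a triangle. Put $C(a,r)=\max\{-r^+,\min\{a,r^+\}\}$ and
$$H(\xi,y)=g_3(\xi)+C\big(g_2(\xi)-g_3(\xi),y^1\big),\qquad K(\xi,y)=H(\xi,y)+C\big(g_1(\xi)-H(\xi,y),y^2\big).$$
Let $\Lambda$ be a Lipschitz constant of $(x,y)\mapsto K(x-y,y)$, and define
$$J(x,y)=K(x-y,y)+\Lambda\big(\tilde\gamma(y^1)+\tilde\gamma(y^2)\big).$$

*Condition (G) holds.* First, $J_2^\circ((x,y);v)\ge\Lambda(|v^1|+|v^2|)-\Lambda\|v\|\ge0$, so $0\in\partial_2J$ everywhere. Next, for fixed $y$, the plane is covered by finitely many closed sets, on each of which $K(\cdot,y)$ equals some $g_m$ plus a constant. The union of their interiors is dense. Since $\partial_\xi K(\cdot,y)$ has closed graph, every $\partial_1J(x,y)$ contains a side of the triangle. Any two sides meet, and (G) follows.

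*The potential is not universally feasible.* Take $B_i=\mathrm{Id}$, zero initial state, $u_1=0$ and $u_2\in M\operatorname{Sgn}(x-y)$, where $M$ exceeds twice the Lipschitz constant of $J$. Every solution has $y\equiv x$. Inspecting $K(\cdot,x)$ near $\xi=0$, we obtain
$$x'\in\partial_1J(x,x)=\begin{cases}E_1,&x^2>0,\\E_2,&x^2\le0<x^1,\\E_3,&x^1\le0,\ x^2\le0.\end{cases}$$
The first line and Lemma 2.3 give $x^2\le0$. The second line then gives $x^1\le0$. The third gives $x^1(t)+x^2(t)=t$, a contradiction.

**Remark 3.10.** Separable potentials and regular potentials satisfy (11), and therefore (S) and (G). For autonomous $J$ and generators satisfying (HA), our results thus extend [2, Theorem 3.14] to coupled potentials. Within the two classes of Theorems 3.5 and 3.7, no further extension is possible. The paper [2] also allows time-dependent potentials and general compact semigroups, which we do not treat. We leave open the characterization of universal feasibility when neither theorem applies.

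## 4. Existence of Optimal State-Control Pairs

Given a feedback system, we minimize
$$\varphi(x,u)=\int_0^Tf^0(t,x(t),u(t))\,dt$$
over its feasible pairs. We call the cost *admissible* if the following condition holds.

**(C)** The function $f^0:I\times V\times U\to[0,\infty)$ is Borel, and for a.e. $t$ the multimap
$$x\mapsto\mathcal E(t,x)=\{(r,u):u\in\mathcal U(t,x),\ r\ge f^0(t,x,u)\}$$
has the Cesari property on $V$.

This is a condition of the type used in [2, 9], except that it does not involve $J$. By (U2), it holds for every nonnegative continuous function of $x$ alone.

**Theorem 4.1.** *Under (HA) and (HJ), the following statements are equivalent.*

*(i) Every feedback system has an optimal pair for every admissible cost.*

*(ii) Every feedback system that has a feasible pair has an optimal pair for each cost $f^0=\|x-z\|^2$, $z\in D$.*

*(iii) Condition (S) holds.*

*Proof.* Clearly (i) implies (ii).

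*(iii) implies (i).* Under (S), every selection of $\partial_iJ$ on $D$ has stable graph. So feasible pairs exist by Proposition 3.4. We may assume that the infimum $m$ of $\varphi$ is finite. Let $(x^n,u^n)$ be a minimizing sequence, with corresponding selections $f^n$.

By Gronwall's inequality and Lemma 2.1, a subsequence satisfies $u^n\rightharpoonup u$ and $f^n\rightharpoonup f$ in $L^2$, and $x^n\to x=e^{tA}x^0+\mathcal G(f+Bu)$ uniformly. Moreover, (10) holds for $x^n$. Lemma 3.3, applied to the whole graph of $\partial_iJ$ over $D$, gives $f(t)\in F(x(t))$ a.e.

By Mazur's lemma, there are finite convex combinations $\tilde u^n=\sum_{k\ge n}\lambda^n_ku^k$ converging to $u$ a.e. Put
$$r^n=\sum_{k\ge n}\lambda_k^nf^0(\cdot,x^k,u^k),\qquad r=\liminf_n r^n .$$
Fatou's lemma gives $\int_0^Tr\le m$. For a.e. $t$ and every $\delta>0$, the point $(r(t),u(t))$ lies in $\overline{\operatorname{co}}\,\mathcal E(t,O_\delta(x(t)))$. By (C), it lies in $\mathcal E(t,x(t))$. Hence $(x,u)$ is feasible and $\varphi(x,u)\le m$.

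*(ii) implies (iii).* Suppose that (S) fails. Then there are $z^n\rightharpoonup z$ in $D$, an index $i$, $v\in V_i$ and $\varepsilon>0$ with $J_i^\circ(z^n;v)\ge J_i^\circ(z;v)+\varepsilon$. Choose $p^n\in F(z^n)$ with $\langle p^n,v\rangle=J_i^\circ(z^n;v)$. Along a subsequence, $r_n=\|z^n-z\|$ decreases strictly to $0$ and $p^n\rightharpoonup p$. Note that $p\notin F(z)$. Put
$$q^n=-Az^n-p^n\rightharpoonup q=-Az-p .$$

Take $x^0=z$, $U_l=V_l$ and $B_l=\mathrm{Id}$. For $t\le T/2$, let $\mathcal U_l(t,x)$ be the closed ball of radius $M$ about $0$, with $M$ to be chosen. For $t>T/2$, let
$$\mathcal U_l(t,x)=\overline{\operatorname{co}}\big(\{q_l\}\cup\{q_l^n:r_n\le\|x-z\|\}\big).$$
These sets are bounded. If $x\ne z$, the set of indices $n$ does not grow under small perturbations of $x$. At $x=z$, weak convergence gives
$$\bigcap_k\overline{\operatorname{co}}\big(\{q_l\}\cup\{q^n_l:n\ge k\}\big)=\{q_l\}.$$
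Thus (U1) and (U2) hold.

Consider $x^n(t)=z+\min\{2t/T,1\}(z^n-z)$. On $[0,T/2]$, take a measurable selection $f^n$ of $F(x^n(\cdot))$ and put $u^n=(x^n)'-Ax^n-f^n$. These controls are bounded uniformly in $n$, and we choose $M$ to be such a bound. On $(T/2,T]$, take $f^n=p^n$ and $u^n=q^n$. The pairs $(x^n,u^n)$ are feasible, and $\int_0^T\|x^n-z\|^2dt\to0$.

An optimal pair for $f^0=\|x-z\|^2$ would therefore have $x\equiv z$. For a.e. $t>T/2$ it would satisfy $0\in Az+F(z)+q$, that is, $p\in F(z)$. This is false, so (ii) fails. ∎

**Corollary 4.2.** *In model (2), optimal pairs exist for all feedback systems and all admissible costs if and only if every $\partial_ij$ is upper semicontinuous on $\mathbb R^N$.*

*Proof.* By (13), condition (S) implies upper semicontinuity of $j_i^\circ(\cdot\,;\pm1)$, which is upper semicontinuity of $\partial_ij$. The converse follows from Lemma 2.5 and Fatou's lemma. ∎

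**Remark 4.3.** For the potentials of Corollary 3.6, the two existence problems have the same answer, namely (11). In general they do not. The potential in Example 3.8(iii) has feasible pairs under every feedback, but for some feedback a quadratic tracking cost has no minimizer.

**Remark 4.4.** In [2, Section 4], one pair is required to minimize two costs simultaneously. We use a single cost because a common minimizer need not exist, even for $J=0$. For example, take
$$x_1'=u_1\in[0,1],\qquad x_2'=\min\{|x_1|,1\},\qquad x(0)=0 .$$
The cost $\int_0^Tx_1^2\,dt$ is minimized only by $u_1=0$, and this control does not minimize $\int_0^Te^{-x_2}dt$.
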